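# Sharp Approximation of Stochastic Dynamics by Conditional Bernstein Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a stochastic system is most useful for prediction when beliefs can be pushed through it in closed form. Bernstein normalizing flows (BNFs) have this property, and Amorese and Lahijanian showed that they approximate every positive continuous transition density. This leaves a quantitative question: *how accurate can a BNF of a given size be, particularly when some transitions are rare or impossible?*

We answer with matching upper and lower bounds. Consider $s$-Hölder transition densities in dimension $n\ge2$, with zeros allowed, and flows of degree $d$ whose positivity is certified at degree $m$. The worst-case error has exact order
$$\min(d,\sqrt m)^{-\min(s,\,2+1/\nu)}.$$
The error may be total variation, squared Hellinger distance, Kullback–Leibler divergence or $\chi^2$-divergence, measured in $L^\nu$ over the current state. The saturation at smoothness $2+1/\nu$ holds for all polynomial triangular flows, even with no constraint on their coefficients. We also determine the exact order as a function of a lower bound on the density, outside a narrow transition range.

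## 1 Introduction

Predicting the state of a stochastic system means repeatedly integrating a transition density against the current belief. Amorese and Lahijanian (2025) make these integrals exact by modeling the transition as a triangular flow with Bernstein polynomial components. Their main theorem states that this model is a universal approximator of continuous, strictly positive conditional densities.

Since propagation is exact, the quality of a prediction depends on how well the model fits the system. Universality does not say what degree is needed, or how much is gained by checking positivity at a raised degree. It also excludes densities with zeros, which arise naturally when the noise is bounded. This motivates our question: *What is the best accuracy of a conditional BNF, in terms of its degree, its certification degree, and the smoothness and positivity of the dynamics?*

Zeros are the main difficulty. A triangular flow approximates ratios of successive marginals, and such ratios can be discontinuous even when the density is infinitely smooth. Our approach is to add a small amount of mass wherever the curvature of the density is large compared with its value. The ratios then become almost polynomial at the resolution of the model. We show that the error this introduces is unavoidable.

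The paper makes three contributions: (i) approximation rates that are sharp up to constants, for every smoothness and with zeros allowed; (ii) a saturation theorem for polynomial triangular flows, together with the level of positivity at which saturation ends; and (iii) the exact amount of degree raising needed to make the Bernstein relaxation harmless.

### Related Work

The closest result is the universality theorem of Amorese and Lahijanian (2025), which has no rate. Their later sum-of-squares model (2026) addresses sparsity through a different functional form.

Lorentz (1963) approximated a strictly positive $s$-smooth function at the rate $m^{-s/2}$ by polynomials with non-negative degree-$m$ Bernstein coefficients. Guan and Wang (2016) extended this to several variables. Related constructions appear in Holtz, Nazarov and Peres (2011) and Güntürk and Li (2021), and Taylor (2026) compresses such polynomials to degree of order $\sqrt m$. These results do not address exactly normalized triangular factors.

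For triangular transports, Zech and Marzouk (2022) and Wang and Marzouk (2022) prove approximation and estimation rates for positive densities. Westermann and Zech (2023) and Norets and Stenborg Petterson (2026) use polynomial expansions and accommodate zeros, but do not require the triangular factors to be polynomials. That requirement is the source of our second lower bound.

Several of our tools are borrowed. Iterating a positive operator to raise its order goes back to Micchelli (1973). Correcting a mixing density before smoothing it is familiar from Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013). The logarithmic frequency cutoff is the one used in Gaussian deconvolution (Fan 1991). Our derivative estimates for non-negative functions follow the ideas of Glaeser (1963) and Ghisi and Gobbino (2013).

**Notation.** The current state is $w\in[0,1]^n$ and the next state is $u\in[0,1]^n$. For $s>0$, the norm $\|\cdot\|_{C^s}$ bounds all derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder seminorms of those of order $k$. We write $\langle t\rangle=1+|t|$.

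Positive constants $c,C$, including those implicit in $\asymp$, may change from line to line. They may depend on $n,s,L,\nu$, the divergence, and parameters declared fixed. They never depend on the degrees, the floor $\kappa$, or the target.

## 2 Problem Formulation

As in Amorese and Lahijanian (2025), the state space is first mapped to the unit box. All assumptions refer to these coordinates.

**Definition 1 (Model).** For $1\le d\le m$, the class $\mathcal B(d,m)$ consists of the conditional densities
$$q(u\mid w)=\prod_{i=1}^n\pi_i(w,u_{\le i}),\qquad \int_0^1\pi_i\,du_i=1,$$
where each $\pi_i$ is a polynomial of degree at most $d$ in each variable, with non-negative coefficients in the tensor Bernstein basis of degree $m$. For $m=\infty$, the coefficient condition is replaced by $\pi_i\ge0$ on the box.

The components of the flow are the antiderivatives of the $\pi_i$. Up to the resulting shift of one in the degree, $m=d$ is the basic conditional BNF and $m>d$ is its degree-raised version. The case $m=\infty$ contains every increasing polynomial triangular flow of that degree with uniform latent density. The classes grow with $d$ and $m$, and the number of parameters is of order $d^{2n}$ for every $m$.

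**Definition 2 (Divergence of order $a$).** Let $a\ge1$. A divergence $\mathcal D(p\|q)=\int q\,\varphi(p/q)$ has order $a$ if $\varphi$ is continuous and
$$c\,\frac{|t-1|^a}{(1+t)^{a-1}}\le\varphi(t)\le C|t-1|^a\qquad(t\ge0).\tag{1}$$

Total variation (TV) has order 1. Squared Hellinger distance, $\chi^2$-divergence and Kullback–Leibler (KL) divergence have order 2. For KL, take $\varphi(t)=t\log t-t+1$.

For $0\le\kappa\le1/2$, let $\mathcal P^s_\kappa$ be the set of conditional densities with $p\ge\kappa$ and $\|p\|_{C^s([0,1]^{2n})}\le L$. The radius $L\ge L_0(n,s)$ is fixed, where $L_0$ is large enough to admit the two test families in the Appendix.

**Problem 1.** For $1\le\nu\le\infty$, determine the order of
$$\mathcal E_\nu=\sup_{p\in\mathcal P^s_\kappa}\ \inf_{q\in\mathcal B(d,m)}\big\|\mathcal D\big(p(\cdot\mid w)\,\|\,q(\cdot\mid w)\big)\big\|_{L^\nu(dw)}.$$

The choice $\nu=\infty$ means the supremum over all current states. The choice $\nu=1$ controls belief propagation.

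### Challenges

Every factor must be a non-negative polynomial and must integrate to exactly one for every value of its conditioning variables. Dividing a polynomial approximation by its integral would destroy the first property. Moreover, the true factors have no uniform smoothness when $p$ may vanish, so classical rates cannot be applied to them.

### Approach Overview

A change of variables turns the coefficient constraint into convolution with a positive kernel. We pad the target, approximately invert the kernel on each conditional factor, and normalize *before* the final convolution. Two test families show that the result cannot be improved. Proofs are in the Appendix.

## 3 Preliminaries

### Periodic Coordinates

Substitute $\sin^2(z_j/2)$ for the $j$-th coordinate of the box. Functions on the box become even and $2\pi$-periodic in each variable. Polynomials correspond to even trigonometric polynomials of the same degree. Lebesgue measure on $[0,1]$ becomes $d\mu(\theta)=\frac12\sin\theta\,d\theta$ on $[0,\pi]$. Products of $\mu$ are also denoted by $\mu$.

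### Positive Kernels

Fix an integer $B\ge2$. For integers $\ell\ge1$ and $m\ge5\ell$, put
$$h=1/\ell,\qquad\Gamma=\exp(1+\ell^2/m).$$
Since $\Gamma\ge e$, a factor $\Gamma^C$ absorbs constants. We identify a kernel $\mathsf T$ on $\mathbb R$ with its convolution operator, and set $\|\mathsf T\|_B=\int\langle\theta/h\rangle^B\,|\mathsf T|(d\theta)$. This norm is submultiplicative.

The de la Vallée Poussin and Jackson kernels are the probability densities on $[-\pi,\pi]$ given by
$$\mathsf V(\theta)\propto\cos^{2m}(\theta/2),\qquad \mathsf J(\theta)\propto\left(\frac{\sin(\lceil\ell/B\rceil\theta/2)}{\sin(\theta/2)}\right)^{2B}.$$
The kernel $\mathsf J$ has trigonometric degree at most $\ell$, and $\int|\theta|^j\mathsf J\le Ch^j$ for $j\le2B-2$ (DeVore and Lorentz 1993, Chapter 7). Hence $\|\mathsf J\|_B\le C$. The bound $\mathsf V(\theta)\le C\sqrt m\,e^{-m\theta^2/4}$ gives $\|\mathsf V\|_B\le\Gamma^C$.

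**Lemma 1.**

(a) Let $H$ be positive, continuous, and even and periodic in each variable. Applying $\mathsf{VJ}$ in every variable gives, on the box, a polynomial of degree at most $\ell$ in each variable whose degree-$m$ Bernstein coefficients are positive.

(b) There is an even real kernel $\mathsf U$ of total mass one with $\|\mathsf U\|_B\le\Gamma^C$, such that $\mathsf{VUJ}=\mathsf J$ on continuous periodic functions.

## 4 Polynomial Distribution Approximation

Two functions describe the rates. For $j\ge1$ and $x\ge1$, let
$$T_j(x)=x^{-s}(1+\kappa x^s)^{1-j}.$$
For $s>2$, let
$$\omega=\max\Big\{1,\frac1{\nu(s-2)}\Big\},\qquad Y(x)=x^{-\min(s,\,2+1/\nu)}(1+\kappa x^s)^{1-\omega}.$$
For $s\le2$, set $\omega=\infty$ and $Y=0$. Both functions are non-increasing in $x$, and multiplying $x$ by a constant changes them by a bounded factor.

The model has two effective resolutions,
$$r=\min\{d,\sqrt m\},\qquad R=\min\Big\{d,\sqrt{m\log(e+\kappa m^{s/2})}\Big\},$$
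with $r=R=d$ when $m=\infty$.

### 4.1 Constructing the Flow

The first estimate leaves the degree $\ell$ free. Taking $\ell$ above $\sqrt m$ improves its leading term and enlarges the other terms.

**Lemma 2.** Fix $A_0\ge0$. For every $p\in\mathcal P^s_\kappa$ and all integers $\ell\ge1$, $m\ge5\ell$, there is $q\in\mathcal B(\ell,m)$ with
$$\|\mathcal D(p\|q)\|_{L^\nu(dw)}\le C\,T_a(\ell)+\Gamma^C\Big[T_{2a}(\ell)+Y(\ell)(1+\kappa\ell^2)^{-A_0}\Big].\tag{2}$$

### 4.2 Two Obstructions

The first obstruction is a small, rapid oscillation of the density.

**Lemma 3.** For all $n\ge1$ and all $\kappa\in[0,1/2]$, we have $\mathcal E_\nu\ge c\,T_a(R)$.

The second occurs where a marginal nearly vanishes. The next conditional factor can then have a complex pole close to the box, although $p$ is smooth.

**Lemma 4.** Fix $C_0>0$. If $n\ge2$, $s>2$ and $\kappa\le C_0r^{-2}$, then $\mathcal E_\nu\ge c\,Y(r)$.

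### 4.3 Conditional Density Approximation

Together, these lemmas give the main result.

**Theorem 1.** Let $n\ge2$, $s>0$ and $1\le\nu\le\infty$, and let $\mathcal D$ have order $a$. Fix $\eta,C_0>0$. The following hold uniformly over $1\le d\le m\le\infty$ with $d$ finite, and over $0\le\kappa\le1/2$.

(i) If $\omega>a$, or if $\kappa\ge r^{-2+\eta}$, then
$$\mathcal E_\nu\asymp R^{-s}(1+\kappa R^s)^{1-a}.$$

(ii) If $\omega\le a$ and $\kappa\le C_0r^{-2}$, then
$$\mathcal E_\nu\asymp r^{-\min(s,\,2+1/\nu)}(1+\kappa r^s)^{1-\omega}.$$

In particular, when $\kappa=0$, for every $s>0$ and every order $a$,
$$\mathcal E_\nu\asymp\min(d,\sqrt m)^{-\min(s,\,2+1/\nu)}.$$

The table lists the principal cases as $d\to\infty$. In its last row the constants depend on $\kappa$, and $R\asymp\min\{d,\sqrt{m\log m}\}$.

| Target and criterion | TV | KL, squared Hellinger, $\chi^2$ |
|---|---|---|
| Zeros allowed, worst current state | $r^{-\min(s,2)}$ | $r^{-\min(s,2)}$ |
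| Zeros allowed, average current state | $r^{-\min(s,3)}$ | $r^{-\min(s,3)}$ |
| Fixed $\kappa>0$, any $\nu$ | $R^{-s}$ | $R^{-2s}$ |

The theorem covers every power-law floor $\kappa=r^{-\gamma}$, $\gamma>0$, and the exponent can jump at $\gamma=2$. For example, take $s>3$, $m\ge d^2$ and average TV. The error is of order $d^{-s}$ for every $\gamma<2$, and of order $d^{-3}$ for every $\gamma\ge2$.

The construction also extends the original universality theorem to densities with zeros.

**Corollary 1.** For every continuous conditional density $p\ge0$ on the closed box, there are $q_d\in\mathcal B(d,d)$ with $q_d\to p$ uniformly and $\sup_w\mathcal D(p\|q_d)\to0$ for every divergence satisfying (1).

**Remark 1 (The role of the triangular structure).** Unfactored polynomial densities do not saturate. Given a polynomial $P$ with $|P-p|\le\delta$, put
$$p'=\frac{P+1-\int P\,du+3\delta}{1+3\delta}.\tag{3}$$
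This is a polynomial conditional density with $|p'-p|\le C\delta$ and $p'\ge(p+\delta)/(1+3\delta)$. Jackson's theorem allows $\delta=Cd^{-s}$ at degree $d$, so $\sup_w\mathcal D(p\|p')\le CT_a(d)$ for every $s$.

For $n=1$ we have $p'\in\mathcal B(d,\infty)$, so the assumption $n\ge2$ cannot be dropped from part (ii). Part (i) and both upper bounds hold for $n=1$ with the same proofs.

**Remark 2 (Layers).** A composition of polynomial triangular flows is again such a flow. The lower bounds with $m=\infty$ therefore apply to multilayer BNFs, with $d$ the degree of the expanded factors.

### 4.4 Belief Propagation

The one-step rates control entire trajectories.

**Corollary 2.** Let $\mathcal D$ be TV or KL. Suppose that the transition density and the initial density, viewed as constant in $w$, belong to $\mathcal P^s_\kappa$. There is a BNF Markov chain with degrees $(d,m)$ such that, for every horizon $K$, the divergence from the true law of the states at times $0,\dots,K$ to the model law is at most $2(1+LK)\mathcal E_1$.

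Thus, with no positivity assumption, the model gives every reachability probability up to time $K$ with error $O\big((K+1)r^{-\min(s,3)}\big)$. Its beliefs can still be propagated exactly.

## 5 The Cost of the Relaxation

Amorese and Lahijanian (2025) proposed degree raising to enlarge the model while keeping its parameter count fixed. Theorem 1 measures the benefit.

When zeros are allowed, passing from $m=d$ to $m=d^2$ changes $r$ from $\sqrt d$ to $d$, which doubles the exponent of convergence. A certification degree of order at least $d^2$ is necessary and sufficient to match the rate at $m=\infty$.

For a fixed positive floor, the corresponding condition is $R\asymp d$. The necessary and sufficient certification degree is then of order $d^2/\log d$. In both cases, further raising improves only the constant in the worst-case error.

## 6 Conclusion

We have determined the approximation order of conditional BNFs on Hölder classes, including densities with zeros. Degree raising removes the loss caused by the coefficient constraint, but it cannot remove the saturation caused by the triangular factorization.

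One range remains open. When $\omega\le a$, we do not determine the exact order if $\kappa r^2$ tends to infinity more slowly than every power of $r$. Our results concern the best model in the class and do not bound sampling or optimization error.

## Appendix

### A.1 Proof of Lemma 1

(a) Applying $\mathsf J$ in each variable gives a positive even trigonometric polynomial of degree at most $\ell$, and $\mathsf V$ preserves this degree bound. With $x=\sin^2(\theta/2)$ and $x'=\sin^2(\theta'/2)$, the binomial theorem gives
$$\cos^{2m}\frac{\theta-\theta'}2+\cos^{2m}\frac{\theta+\theta'}2=2\sum_{j=0}^m\binom{2m}{2j}(xx')^j\big((1-x)(1-x')\big)^{m-j}.$$
Up to normalization, applying $\mathsf V$ to an even function integrates it against this expression over $\theta'\in[0,\pi]$. For a positive function, every $x^j(1-x)^{m-j}$ receives a positive coefficient. Tensor products give the multivariate claim.

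(b) For integers $|k|\le m$, the Fourier multiplier of $\mathsf V$ is
$$\frac{(m!)^2}{(m-k)!\,(m+k)!}=\lambda(k),\qquad\lambda(\xi):=\prod_{j>m}\Big(1-\frac{\xi^2}{j^2}\Big).$$
For complex $|\xi|\le3\ell$, each $|\xi|^2/j^2$ is below $1/2$. Hence $|1/\lambda(\xi)|\le\exp(2|\xi|^2/m)\le\Gamma^{18}$.

Fix an even smooth cutoff $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. By Cauchy's estimates, the derivatives of $\chi(\xi)/\lambda(\ell\xi)$ up to order $B+2$ are bounded by $C\Gamma^{18}$. Its inverse Fourier transform is therefore bounded by $C\Gamma^{18}\langle t\rangle^{-B-2}$. Rescaling this transform by $h$ gives a kernel $\mathsf U$ with the required norm, whose multiplier is $1/\lambda(k)$ for $|k|\le\ell$. ∎

### A.2 Proof of Lemma 2

Let $F$ be $p$ in periodic coordinates. Then $F\ge\kappa$ and $\|F\|_{C^s(\mathbb R^{2n})}\le C$. Fix an integer $A\ge2a$, which for $s>2$ also satisfies $A\ge\omega+1+A_0$. Put $b=A\lceil s\rceil$ and $D=b\lceil s\rceil$.

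Call a positive function $W$ *moderate* if $W(z+ht)\le C\langle t\rangle^CW(z)$ for all $z,t$. Exchanging the two points gives the corresponding lower bound. Sums, products, quotients and fixed powers of moderate functions are moderate. So are their integrals over some of the variables.

**Step 1: Padding the density.** Define
$$S=h^s+\sum_{2\le|\alpha|<s}h^{|\alpha|}|\partial^\alpha F|,\qquad M=F+S,\qquad\rho=S/M,$$
$$E=h^s+M\rho^A,\qquad\bar F=F+E,\qquad\varepsilon=E/\bar F.$$
These functions are continuous, and even and periodic in each variable. Both $\rho$ and $\varepsilon$ lie in $(0,1]$. Taylor's theorem gives
$$S(z+ht)\le C\langle t\rangle^sS(z).$$

If $s>1$, it also gives
$$|F(z+ht)-F(z)-h\nabla F(z)\cdot t|\le CS(z)\langle t\rangle^s.$$
Choose $t$ opposite to $\nabla F(z)$, with length $\rho(z)^{-1/s}\ge1$. Since $F(z+ht)\ge0$, we obtain $h|\nabla F|\le CM\rho^{1/s}$. Thus, for every $s>0$,
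$$h^{|\alpha|}|\partial^\alpha F|\le CM\rho^{1/s}\qquad(1\le|\alpha|<s).\tag{4}$$
It follows that $F(z+ht)\le C\langle t\rangle^sM(z)$. Hence $M$ is moderate, and so are all six functions defined above.

If $\rho\le1/2$, then $F\ge M/2$. Otherwise $E\ge2^{-A}M$. Consequently,
$$2^{-A}M\le\bar F\le2M,\qquad\rho^{1/s}\le(\rho^A)^{1/b}\le C\varepsilon^{1/b}.\tag{5}$$

**Step 2: Expanding the conditional factors.** Call a pair $(W,\delta)$ *regular* if, for every $z$ and $t$,
$$\left|\frac{W(z+ht)}{W(z)}-1-Q_z(t)\right|\le C\delta(z)\langle t\rangle^C,\tag{6}$$
where $Q_z$ is a polynomial of degree at most $D$, with $Q_z(0)=0$ and coefficients bounded by $C\delta(z)^{1/b}$.

The pair $(\bar F,\varepsilon)$ is regular. Take for $Q_z$ the non-constant part of the Taylor polynomial of $t\mapsto F(z+ht)$, divided by $\bar F(z)$. Its degree is less than $s$, and (4) and (5) bound its coefficients. The Taylor remainder and the increment of $E$ are both at most $CE(z)\langle t\rangle^C$.

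For $0\le i\le n$, let $\int_{>i}$ denote integration against $\mu$ in the coordinates corresponding to $u_{i+1},\dots,u_n$. Define the moderate functions
$$F_i=\int_{>i}\bar F,\qquad\varepsilon_i=\frac1{F_i}\int_{>i}\bar F\varepsilon,\qquad v_i=\frac1{F_i}\int_{>i}\bar F\varepsilon^2.$$
Jensen's inequality gives $\varepsilon_i^2\le v_i\le1$ and $F_i^{-1}\int_{>i}\bar F\varepsilon^{1/b}\le\varepsilon_i^{1/b}$. Integrating the expansion of $\bar F$ therefore shows that $(F_i,\varepsilon_i)$ is regular, again with degree less than $s$.

Fix $i\ge1$, and set
$$f=F_i/F_{i-1},\qquad\delta=\varepsilon_i+\varepsilon_{i-1},\qquad v=v_i+v_{i-1}.$$
We claim that $(f,\delta)$ is regular. Write
$$F_i(z+ht)/F_i(z)=1+X_1,\qquad F_{i-1}(z+ht)/F_{i-1}(z)=1+X_2.$$
Then $|X_1|+|X_2|\le C\delta^{1/b}\langle t\rangle^C$, and moderation gives $(1+X_2)^{-1}\le C\langle t\rangle^C$. In the identity
$$\frac{1+X_1}{1+X_2}=(1+X_1)\sum_{j=0}^{b-1}(-X_2)^j+\frac{(1+X_1)(-X_2)^b}{1+X_2},$$
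the last term is thus $O(\delta\langle t\rangle^C)$. Replacing $X_1$ and $X_2$ in the first term by their polynomials from (6) changes it by the same order. The result is $1+Q_z(t)$, where $Q_z$ has degree at most $D$, no constant term, and coefficients $O(\delta^{1/b})$. This proves the claim.

Write $z=(x,y)$, where $y$ corresponds to $u_i$ and $x$ to $(w,u_{<i})$. The definitions give
$$\int f\,d\mu(y)=1,\qquad\int f\delta\,d\mu(y)=2\varepsilon_{i-1},\qquad\int fv\,d\mu(y)=2v_{i-1}.\tag{7}$$

**Step 3: Building one polynomial factor.** No kernel has been used so far. Choose $B$ larger than $D$, than the exponent in (6), and than the moderation exponents of $f$, $f\delta$, $fv$ and $v_{i-1}$, for all $i$. In each coordinate, define
$$\mathsf K=\mathsf{VJ},\qquad\mathsf N=\mathsf{UJ}\sum_{j=0}^D(I-\mathsf J^2)^j,\qquad\Phi=I-(I-\mathsf J^2)^{D+1}.$$
All three have total mass one, and Lemma 1 gives $\mathsf{KN}=\Phi$ on periodic functions. As a convolution on $\mathbb R$, the operator $\Phi$ reproduces polynomials of degree at most $D$, because $I-\mathsf J^2$ lowers the degree.

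A subscript $x$ or $y$ indicates the coordinates in which an operator acts. Without a subscript it acts in all of them. For each of the four weights $W$ just listed, and any set of coordinates, the kernel norms give
$$|H|\le W\ \Longrightarrow\ |\Phi H|\le CW,\quad|\mathsf KH|+|\mathsf NH|\le\Gamma^CW.\tag{8}$$
We also have $\mathsf KW\ge\Gamma^{-C}W$. This follows from $W(z+ht)\ge c\langle t\rangle^{-B}W(z)$ and Jensen's inequality, since $\mathsf K$ is a probability kernel. Integrating (6) against the kernels gives
$$|\Phi f-f|+|\Phi_yf-f|\le Cf\delta,\qquad|\mathsf Nf-f|\le\Gamma^Cf\delta^{1/b}.\tag{9}$$

We first remove the leading normalization error. Put
$$\zeta(x)=\int\Phi_yf\,d\mu(y),\qquad\tilde f=\frac f{\max(\zeta,1/2)}.$$
By (7) and (9), $|\zeta-1|\le C\varepsilon_{i-1}$, so $|\tilde f-f|\le Cf\delta$. Then (8) and (9) imply
$$|\Phi\tilde f-f|\le Cf\delta,\qquad|\mathsf N\tilde f-f|\le\Gamma^Cf\delta^{1/b}.\tag{10}$$
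The integral $\int\Phi_y\tilde f\,d\mu(y)$ equals one if $\zeta\ge1/2$, and equals $2\zeta$ otherwise. Hence
$$\Big|\int\Phi_y\tilde f\,d\mu(y)-1\Big|\le4|\zeta-1|^2\le Cv_{i-1}.\tag{11}$$

Next we restore positivity. We have $\delta^2\le2v$, and $\xi\le\frac12+(2\xi)^{2b}$ for all $\xi\ge0$. The second bound in (10) is therefore at most $f(\frac12+\Gamma^{C_1}v)$ for some constant $C_1$. Define
$$g=\mathsf N\tilde f+\Gamma^{C_1}fv,\qquad Z(x)=\int\mathsf K_yg\,d\mu(y),\qquad\pi_i=\mathsf K(g/Z).$$
Then $f/2\le g\le\Gamma^Cf$, which gives $\Gamma^{-C}\le Z\le\Gamma^C$ and $\pi_i\ge\Gamma^{-C}f$.

By Lemma 1, $\pi_i$ is a polynomial on the box, of degree at most $\ell$ in each variable, with positive degree-$m$ Bernstein coefficients. It is exactly normalized, because
$$\int\pi_i\,d\mu(y)=\mathsf K_x(Z/Z)=1.$$

To estimate its error, write
$$Z-1=\mathsf N_x\Big[\int\Phi_y\tilde f\,d\mu(y)-1\Big]+\Gamma^{C_1}\int\mathsf K_y(fv)\,d\mu(y).$$
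Equations (7), (8) and (11) give $|Z-1|\le\Gamma^Cv_{i-1}$. Since
$$\pi_i-f=\mathsf K\big(g(1-Z)/Z\big)+(\Phi\tilde f-f)+\Gamma^{C_1}\mathsf K(fv),$$
we conclude that
$$|\pi_i-f|\le f\,(C\delta+\Gamma^Cv).\tag{12}$$

**Step 4: Multiplying the factors.** Let $q=\prod_i\pi_i\in\mathcal B(\ell,m)$. Put $\hat\varepsilon=\sum_{i=0}^n\varepsilon_i$ and $\hat v=\sum_{i=0}^nv_i$. Both are bounded, and $\hat\varepsilon^2\le C\hat v$.

The product of the ratios $F_i/F_{i-1}$ is $\bar F/F_0$. Since $p$ is normalized, $F_0=1+\int_{>0}E\le C$ and $1/F_0=1-\varepsilon_0$. Also $F=\bar F(1-\varepsilon_n)$. Expanding the product and using (12) gives
$$q\ge\Gamma^{-C}\bar F,\qquad|q-F|+|q-\bar F|\le\bar F\Theta,\qquad\Theta:=C\hat\varepsilon+\Gamma^C\hat v.\tag{13}$$
Where $\Theta\le1/2$, we have $q\ge\bar F/2$. Elsewhere $\Theta\le2\Theta^2\le\Gamma^C\hat v$. In both cases,
$$\frac{|q-F|^a}{q^{a-1}}\le\bar F\,(C\hat\varepsilon^a+\Gamma^C\hat v^a).$$
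The functions $\varepsilon_i$ and $v_i$ are conditional means of $\varepsilon$ and $\varepsilon^2$ under the weight $\bar F$. So (1) and Jensen's inequality give, for every $w$,
$$\mathcal D(p\|q)\le\int_{>0}\bar F\,(C\varepsilon^a+\Gamma^C\varepsilon^{2a}).$$
For $j\in\{a,2a\}$, (5) and $M\ge\kappa+h^s$ give
$$\bar F\varepsilon^j\le C(h^{js}M^{1-j}+M\rho^A)\le C\big(T_j(\ell)+M\rho^A\big).$$
Therefore
$$\|\mathcal D(p\|q)\|_{L^\nu(dw)}\le CT_a(\ell)+\Gamma^C\big[T_{2a}(\ell)+\|M\rho^A\|_{L^\nu(\mu)}\big].\tag{14}$$

**Step 5: The size of the padding.** If $s\le2$, then $S=h^s$ and $M\rho^A\le M\rho^{2a}\le T_{2a}(\ell)$. This proves (2) in that case.

Let $s>2$. Then $S\le Ch^2$, so $\rho\le C(1+\kappa\ell^2)^{-1}$. By the choice of $A$, it remains to prove
$$\|M\rho^{\omega+1}\|_{L^\nu(\mu)}\le CY(\ell).\tag{15}$$
For $\nu=\infty$, this follows from $M\rho=S\le Ch^2$.

For $\nu<\infty$, put $\beta=\min(s-2,1/\nu)$, so that $0<\beta\le1$ and $\omega\nu=1/\beta$. The second derivatives of $F$ are bounded and $\beta$-Hölder. With $H=\sum_{|\alpha|=2}|\partial^\alpha F|$, we claim that
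$$\int_{\{F\le\xi H\}}H^{1/\beta}\,d\mu\le C\sqrt\xi\qquad(\xi>0).\tag{16}$$

First let $G\ge0$ be the restriction of $F$ to a line, and let $C'$ bound the Hölder constant of $G''$. Let $\Omega$ be the set of points of that line in $[0,\pi]^{2n}$ where $G''\ne0$ and $G\le\xi|G''|$. For $t\in\Omega$, let $I_t$ be the interval centered at $t$ with radius
$$\lambda_t=\big(|G''(t)|/(2C')\big)^{1/\beta}\le C.$$
On $I_t$, the value of $|G''|$ lies between $\frac12|G''(t)|$ and $\frac32|G''(t)|$.

If $\Omega\cap I_t$ has measure $\sigma>0$, it contains three points at mutual distance at least $\sigma/3$. The second divided difference of $G$ at those points has modulus at least $|G''(t)|/4$ and at most $C\xi|G''(t)|/\sigma^2$. Thus $\sigma\le C\sqrt\xi$, and
$$\int_{\Omega\cap I_t}|G''|^{1/\beta}\le C\lambda_t\sqrt\xi.$$
By Vitali's covering lemma, countably many $I_t$ cover $\Omega$ while their concentric fifths are disjoint. Their radii have bounded sum, so $\int_\Omega|G''|^{1/\beta}\le C\sqrt\xi$.

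By polarization, at each point $H\le C|\partial_{\mathbf e}^2F|$ for some $\mathbf e$ among the coordinate directions and their normalized pairwise sums. Apply the one-dimensional estimate in each of these directions, with $C\xi$ in place of $\xi$. Fubini's theorem and the bounded density of $\mu$ then give (16).

Now $S\le C(h^{2+\beta}+h^2H)$. On $\{H\le h^\beta\}$, this gives $S^{1/\beta}\le Ch^{2/\beta+1}$. On the complement, $S\le Ch^2H$, and $2^{-j-1}<\rho\le2^{-j}$ implies $F\le C2^jh^2H$. Summing over $j\ge0$ and using (16),
$$\int S^{1/\beta}\rho\,d\mu\le Ch^{2/\beta+1}+Ch^{2/\beta}\sum_{j\ge0}2^{-j}\,2^{j/2}h\le Ch^{2/\beta+1}.$$
Finally, $(M\rho^{\omega+1})^\nu\le(\kappa+h^s)^{(1-\omega)\nu}S^{1/\beta}\rho$. Hence
$$\|M\rho^{\omega+1}\|_{L^\nu(\mu)}\le C(\kappa+h^s)^{1-\omega}h^{(2+\beta)\omega}=CY(\ell).$$
This proves (15), and (14) gives the lemma. ∎

### A.3 Proof of Lemma 3

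Both lower bounds use the following observation. Fix $w$ and a set $\Omega$ of next states. If $\int_\Omega p\le P$ and $\Delta=\int_\Omega|p-q|$, then (1) and Hölder's inequality give
$$\mathcal D(p\|q)\ge c\int_\Omega\frac{|p-q|^a}{(p+q)^{a-1}}\ge c\,\frac{\Delta^a}{(2P+\Delta)^{a-1}}.\tag{17}$$
The last expression is increasing and convex in $\Delta$.

Fix a smooth probability density $\vartheta$ supported in $(3/4,1)$, and let $I_0=[1/4,3/4]$. For $k^s\ge4$, take
$$p(u\mid w)=p_k(u_1)=\kappa+k^{-s}(1+\cos ku_1)+c_k\vartheta(u_1),$$
where $c_k\in[0,1]$ normalizes the density. The $C^s$ norms are bounded independently of $k$ and $\kappa$, so $p\in\mathcal P^s_\kappa$.

Fix $q\in\mathcal B(d,m)$ and $w$. The first marginal of $q$ is $\psi=\pi_1(w,\cdot)$. Put $\Delta_1=\|p_k-\psi\|_{L^1(I_0)}$. By (17) with $\Omega=\{u_1\in I_0\}$,
$$\Delta_1\ge ck^{-s}\quad\Longrightarrow\quad\mathcal D(p\|q)\ge c\,T_a(k).\tag{18}$$
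Below, $\Lambda$ is a sufficiently large constant.

*The degree constraint.* Take $k=\Lambda d$. The interval $I_0$ contains $\lfloor k/(4\pi)\rfloor$ full periods of $\cos kx$. The polynomial $\psi-\kappa-k^{-s}$ changes sign inside at most $d$ of them. Each other period contributes at least $2k^{-s-1}$ to $\Delta_1$. By (18), $\mathcal E_\nu\ge cT_a(d)$.

This settles the case $m=\infty$. It also settles the case of bounded $m$, since $d\le m$.

*The coefficient constraint.* Let $m$ be finite and large. Set
$$j=\lceil s\rceil+\lceil\log(e+\kappa m^{s/2})\rceil,\qquad k=\Lambda\sqrt{jm}.$$
We may assume $\sqrt{j/m}\le1/100$. For $x\in I_0$ and real $y$, we have $|x+\mathrm iy|\le xe^{8y^2}$, and the same holds with $1-x$ in place of $x$. Non-negativity of the Bernstein coefficients gives
$$|\psi(x+\mathrm iy)|\le e^{8my^2}\psi(x).$$
Apply Cauchy's formula on circles of radius $\sqrt{j/m}$ and integrate over their centers. This yields
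$$\|\psi^{(j)}\|_{L^1[0.3,\,0.7]}\le\big(e^8\sqrt{jm}\big)^j\|\psi\|_{L^1(I_0)}.$$

Now take $j$-th forward differences with step $\pi/k$ on $[0.4,0.6]$. All points involved lie in $[0.4,0.7]$. The difference of $p_k$ is $(-2)^jk^{-s}\cos kx$. The difference of $p_k-\psi$ has $L^1$ norm at most $2^j\Delta_1$, and that of $\psi$ has norm at most $(\pi/k)^j\|\psi^{(j)}\|_{L^1[0.3,\,0.7]}$. Hence, with absolute constants $c_2,C_2$,
$$c_2k^{-s}\le\Delta_1+(C_2/\Lambda)^j(\kappa+2k^{-s}+\Delta_1).$$
We have $\kappa k^s\le\Lambda^sj^{s/2}e^j$ and $j\ge s+1$. Therefore $(C_2/\Lambda)^j(\kappa k^s+2)\to0$ as $\Lambda\to\infty$, uniformly in $j$.

For large $\Lambda$ we obtain $\Delta_1\ge ck^{-s}$, and (18) gives $\mathcal E_\nu\ge cT_a(\sqrt{jm})$. The larger of the two lower bounds is comparable to $T_a(R)$. ∎

### A.4 Proof of Lemma 4

If $r<4$, then $d<16$ and Lemma 3 gives $\mathcal E_\nu\ge c$. Assume $r\ge4$, and in this proof put $h=1/r$.

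**Step 1: Local limits of the model.** For $q\in\mathcal B(d,m)$, fix $w_2,\dots,w_n$ and $u_1$. Consider, as a function of $x=w_1$,
$$\psi(x)=\int_0^{1/2}\pi_2(w,u_1,u_2)\,du_2.$$
This polynomial has degree at most $d$ and maps $[0,1]$ into $[0,1]$. We claim that, with an absolute constant $C_3$,
$$|\psi(x_0+h\zeta)|\le\exp\big(C_3(1+|\zeta|^2)\big)\qquad(x_0\in I_0,\ \zeta\in\mathbb C).\tag{19}$$

If $r=d$, use Bernstein's growth inequality
$$|\psi(\xi)|\le\exp\big(d\,|\operatorname{Im}\arccos(2\xi-1)|\big).$$
The exponent is at most $Cd|\xi-x_0|$, because $x_0$ stays away from the endpoints. This gives (19).

If $r=\sqrt m$, both $\psi$ and $1-\psi$ have non-negative degree-$m$ coefficients. The coefficients of $\psi$ thus lie in $[0,1]$, and
$$|\psi(\xi)|\le(|\xi|+|1-\xi|)^m\le(1+4|\xi-x_0|^2)^m.$$
Here we used $|\xi|\le(|\xi|^2+x_0^2)/(2x_0)$ and its analogue for $1-\xi$. Again (19) follows.

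By Montel's theorem, the set $\mathcal H$ of entire functions obeying the bound in (19) is compact under locally uniform convergence. Fix $\gamma_0\in(0,1]$, and define
$$G_{\gamma,\tau}(t)=\frac1{2\,(1+\gamma\tau^{-2}\sin^2\tau t)},\qquad\gamma\in[\gamma_0,1],\quad\tau\in[0,1],$$
where $\tau^{-2}\sin^2\tau t$ means $t^2$ at $\tau=0$. These functions form a compact subset of $L^1[-1,1]$. Each has a pole on the imaginary axis, so none agrees on $[-1,1]$ with an entire function. Hence
$$\int_{-1}^1|G_{\gamma,\tau}-\Psi|\,dt\ge c(\gamma_0)>0\qquad\text{for all }\Psi\in\mathcal H\text{ and all such }\gamma,\tau.\tag{20}$$

**Step 2: The target.** If $s\ge2+1/\nu$, set $\lambda=1$. Otherwise define $\lambda\in[h,1]$ by
$$\lambda^{s-2}h^2=\min(h^2,\kappa+h^s).$$
Let $\epsilon=\lambda^{s-2}h^2$. In both cases $\kappa\le\max(1,C_0)\,\epsilon$. Put
$$b_0=\kappa+\frac\epsilon4,\qquad\sigma(x)=\frac{\lambda^s}4\sin^2\frac{x-1/2}\lambda,$$
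$$p(u\mid w)=b_0+\sigma(w_1)\,\vartheta(u_2)+\big(1-b_0-\sigma(w_1)\big)\,\vartheta(u_1).$$
Since $b_0+\sigma\le1$, this is a conditional density bounded below by $\kappa$. Its $C^s$ norm is bounded in terms of $n$ and $s$ alone, so $p\in\mathcal P^s_\kappa$.

For $u_1\le1/2$, the marginal density of $u_1$ is $P_1=b_0+\sigma(w_1)$. The conditional probability of $\{u_2\le1/2\}$ is then $G=b_0/(2P_1)$.

Let $x_0\in I_0$ be a zero of $\sigma$. At $w_1=x_0+ht$ we have $G=G_{\gamma,\tau}(t)$, where $\tau=h/\lambda\le1$ and $\gamma=\epsilon/(4b_0)\in[\gamma_0,1]$. The constant $\gamma_0>0$ depends only on $C_0$. For $|t|\le1$ we also have $b_0\le P_1\le2b_0$.

**Step 3: The error.** For $u_1\le1/2$, integrating $p$ and $q$ over $u_2,\dots,u_n$ gives $P_1$ and $\pi_1$. Restricting these integrals to $u_2\le1/2$ gives $P_1G$ and $\pi_1\psi$. Since $0\le\psi\le1$,
$$b_0|G-\psi|\le|P_1G-\pi_1\psi|+|\pi_1-P_1|\le2\int|p-q|\,du_2\cdots du_n.\tag{21}$$

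Let $\mathcal U$ be the set of $w$ for which $w_1$ is within $h$ of a zero of $\sigma$ in $I_0$. These zeros include $1/2$ and are spaced $\pi\lambda$ apart. The corresponding intervals are disjoint and lie in $[0,1]$, so $|\mathcal U|\asymp h/\lambda$.

Take $\Omega=\{u_1\le1/2\}$. By (19), (20), (21) and Fubini's theorem, the average of $\int_\Omega|p-q|\,du$ over $w\in\mathcal U$ is at least $cb_0$. On $\mathcal U$ we have $\int_\Omega p\le b_0$. By (17) and Jensen's inequality, the average divergence on $\mathcal U$ is at least $cb_0$. Therefore
$$\mathcal E_\nu\ge c\,\epsilon\,(h/\lambda)^{1/\nu}.$$

If $s\ge2+1/\nu$, the right side is $ch^{2+1/\nu}=cY(r)$. Otherwise $\epsilon\asymp\kappa+h^s$ and $h/\lambda=(h^s/\epsilon)^{1/(s-2)}$. The right side is then $c\,\epsilon\,(h^s/\epsilon)^\omega\asymp Y(r)$. ∎

### A.5 Proof of Theorem 1

Lemmas 3 and 4 give the lower bounds.

For the upper bounds we may assume $m\le d^2$. Indeed, replacing a larger $m$ by $d^2$ shrinks the model class and leaves $r=R=d$ unchanged. Thus $r=\sqrt m$. For bounded $m$, the uniform density $q=1$ suffices, so assume that $m$ is large.

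For (ii), apply Lemma 2 with $\ell=\lfloor r\rfloor$ and $A_0=0$. Then $\Gamma\le e^2$. Since $\omega\le a$, we have $T_{2a}\le T_a\le T_\omega\le Y$, and (2) is at most $CY(r)$.

For (i), put $X=1+\kappa r^s$. We first show that, for some fixed $\gamma>0$ and all $\ell\ge\lfloor r\rfloor$, the bracket in (2) is at most
$$C\,T_a(r)X^{-\gamma}.\tag{22}$$
Its first term is at most $CT_{2a}(r)=CT_a(r)X^{-a}$. For its second term there are three cases.

- If $s\le2$, the term vanishes.
- If $s>2$ and $\omega>a$, then $Y=T_\omega$, and the term is at most $CT_a(r)X^{a-\omega}$.
- If $\kappa\ge r^{-2+\eta}$, take $A_0=2as/\eta$. The term is then at most $Cr^{-2as}\le CT_{2a}(r)$.

This proves (22). Now choose
$$\ell=\Big\lfloor\min\big\{d,\ r\sqrt{1+c_1\log X}\big\}\Big\rfloor,$$
with a small fixed $c_1\in(0,1]$. Then $\ell\asymp R$, and $5\ell\le m$ for large $m$. Moreover,
$$\Gamma\le e^2X^{c_1},\qquad T_a(r)\le C(1+\log X)^{as/2}\,T_a(\ell).$$
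Take $c_1$ so small that the factor $\Gamma^C$ in (2) is at most a constant times $X^{\gamma/2}$. By (22), the right side of (2) is at most
$$C\,T_a(\ell)\big[1+X^{-\gamma/2}(1+\log X)^{as/2}\big]\le C\,T_a(R).$$

Finally, let $\kappa=0$. Then $R=r$, and one of (i) and (ii) applies. Since $\omega>a$ implies $s\le2+1/\nu$, both give the order $r^{-\min(s,\,2+1/\nu)}$. ∎

### A.6 Proof of Corollary 1

Here constants may depend on $p$. Given $\delta\in(0,1]$, the Weierstrass theorem and (3) give a polynomial conditional density $p'$ with $|p'-p|\le C\delta$ and $p'\ge\delta/4$.

Apply the construction of A.2 to $p'$, with $s=1$, $m=d$ and $\ell=\lfloor\sqrt d\rfloor$. Then $\Gamma\le e^2$ and $E\le2h$, so $\varepsilon\le8h/\delta$. By (13), the resulting BNFs converge uniformly to $p'$ as $d\to\infty$.

For all large $d$ they satisfy $|q_d-p|\le C\delta$ and $q_d\ge\delta/8$. By (1), $\sup_w\mathcal D(p\|q_d)\le C\delta$. Letting $\delta$ tend to zero sufficiently slowly with $d$ proves the claim. ∎

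### A.7 Proof of Corollary 2

Choose a transition model $q$ whose average error is at most $2\mathcal E_1$. Do the same for the initial density $p_0$, and freeze $w$ at a point where the error does not exceed its average. This gives an unconditional BNF $q_0$ with $\mathcal D(p_0\|q_0)\le2\mathcal E_1$.

Every true belief $p_k$ is bounded by $L$, since $p_0$ and the transition density are. The divergence between the trajectory laws is at most
$$\mathcal D(p_0\|q_0)+\sum_{k=0}^{K-1}\int p_k(w)\,\mathcal D\big(p(\cdot\mid w)\,\|\,q(\cdot\mid w)\big)\,dw.$$
For KL this is the chain rule. For TV it follows from the triangle inequality, replacing the transitions one at a time from the last to the first. The sum is at most $2(1+LK)\mathcal E_1$. ∎
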